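# How Much Memory Does a Globally Convergent Extension of the Barzilai–Borwein Step Need?

Claude

*Autonomous unpublished manuscript*

**Abstract.** The long and short Kahan gradient descent (KGD) step-sizes use function values as well as gradients, and on quadratics they reduce to the two Barzilai–Borwein (BB) steps. Both BB and long KGD can cycle on strongly convex functions. We ask whether some other formula can reproduce BB on every strongly convex quadratic and yet converge on every smooth strongly convex function. We allow an arbitrary function of the last $m$ iterates, values and gradients. For the long step in $\mathbb R^n$, $n\ge2$, such a formula exists if and only if $m\ge n+2$. For the short step and $n\geq 4$, the least admissible $m$ lies between $n-1$ and $n+2$. The lower bound $n-1$ holds for both steps even when the Hessian is bounded. Each lower bound comes from a single function that defeats all formulas at once.

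## 1. Introduction

Let $\mathcal F_n$ be the class of strongly convex $C^\infty$ functions on $\mathbb R^n$. We minimize $f\in\mathcal F_n$ by the iteration
$$x_{k+1}=x_k-\alpha_kg_k,\qquad g_k=\nabla f(x_k),$$
which stops if $g_k=0$. Write $f_k=f(x_k)$, $s_k=x_{k+1}-x_k$ and $y_k=g_{k+1}-g_k$. The long and short steps of Barzilai and Borwein [1] are
$$\alpha_{k+1}^{\rm BB1}=\frac{s_k^Ts_k}{s_k^Ty_k},\qquad \alpha_{k+1}^{\rm BB2}=\frac{s_k^Ty_k}{y_k^Ty_k}.$$
On a strongly convex quadratic, both methods converge from every $x_0$ and every $\alpha_0>0$ [13]. Yang and Yuan [16] recently found the sharp rate, for quadratics and locally for nonlinear problems. Global convergence fails on $\mathcal F_n$: Burdakov, Dai and Huang [2] gave a four-point cycle.

Function values carry information that BB ignores. Define the trapezoidal defect
$$T_{ij}=f_j-f_i-\tfrac12(g_i+g_j)^T(x_j-x_i),$$
which vanishes for quadratics. Kahan's step-size for his Regime 1 [7], and the short version introduced by Meng, Shen, Xue and Zhang [11], can be written as
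$$\mathcal K_1=\frac{s_k^Ts_k}{s_k^Ty_k+2T_{k,k+1}},\qquad \mathcal K_1^{\rm s}=\frac{s_k^Ty_k+2T_{k,k+1}}{y_k^Ty_k}.$$
They are thus particular extensions of the BB steps beyond quadratics. Other extensions, and tests of how nearly quadratic the recent data look, appear in [4, 9]. A four-point cycle for $\mathcal K_1$ is given in [11], but it is tuned to that formula and leaves open whether a better formula exists.

Global convergence can be obtained by a nonmonotone line search, as in [11], or by capping the step [2, 12, 17]. These safeguards may also intervene on quadratics, where BB needs no help and where interference can be costly [5]. This raises the following question.

> Is there a formula in the last few iterates, values and gradients that, like KGD, reproduces BB on quadratics, and that converges on all of $\mathcal F_n$? If so, how many iterates must it use?

To our knowledge, this has not been studied. Our results are as follows.

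1. For either BB step, $n+2$ iterates suffice (Theorem 3.1).
2. For the long step and every $n\ge2$, $n+1$ iterates do not suffice (Theorem 4.1). The threshold is therefore exactly $n+2$.
3. For either step and every $n\ge4$, there is a function in $\mathcal F_n$ with bounded Hessian on which all formulas using $n-2$ iterates follow the same cycle (Theorem 5.1).

Section 2 gives the definitions and interpolation tools. Sections 3, 4 and 5 prove the three results, and Section 6 lists what remains open.

## 2. Step-size rules and quadratic data

**Definition 2.1.** An *$m$-point rule* on $\mathbb R^n$ is any function that computes $\alpha_k>0$, for $k\ge1$, from the ordered list of triples
$$(x_j,f_j,g_j),\qquad \max(0,k-m+1)\le j\le k.$$
We call this list the *window*. The rule *extends* BB1 (or BB2) if it generates the iterates of that method on every strongly convex quadratic, for all $x_0$ and $\alpha_0>0$. It is *globally convergent* if its iterates reach or converge to the minimizer for all $f\in\mathcal F_n$, $x_0$ and $\alpha_0>0$.

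No continuity or invariance is required, and the step-sizes used inside the window can be read off from it. The KGD steps are two-point extensions of BB1 and BB2.

**Definition 2.2.** A sequence of triples is *$m$-quadratic* if any $m$ consecutive triples are the points, values and gradients of some strongly convex quadratic.

**Lemma 2.1.** *If a BB run on $f$ is $m$-quadratic, then every $m$-point extension of that BB method generates this run from the same $x_0,\alpha_0$.*

*Proof.* Suppose the runs agree up to $x_k$. Let the window begin at $x_j$, and let $\varphi$ be a strongly convex quadratic fitting it. The BB run on $\varphi$ from $x_j$, with first step $\alpha_j$, begins with this same list of triples. Hence the rule returns the BB step on this list. ∎

The next lemma is the usual criterion for multiple secant equations [14].

**Lemma 2.2.** *For a window, let $S$ and $Y$ have as columns the differences $s_i$ and $y_i$. If all $T_{i,i+1}$ vanish and $S^TY$ is symmetric positive definite, then a strongly convex quadratic fits the window. If all $T_{ij}$ vanish, then $S^TY$ is symmetric.*

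*Proof.* Let $\Pi$ be the orthogonal projector onto $\operatorname{range}(S)^\perp$. The matrix $H=Y(S^TY)^{-1}Y^T+\Pi$ is positive definite and satisfies $HS=Y$. The quadratic with Hessian $H$ fitting the first triple fits all the gradients. It fits all the values because $T_{i,i+1}=0$. The last assertion follows from
$$2(T_{li}+T_{ij}+T_{jl})=(x_i-x_l)^T(g_j-g_l)-(x_j-x_l)^T(g_i-g_l).\qquad∎$$

We shall design an orbit first and interpolate a function afterwards, as in [6, 15]. Put
$$f_i^*=g_i^Tx_i-f_i,\qquad D_{ij}=f_j-f_i-g_i^T(x_j-x_i)=f_j+f_i^*-g_i^Tx_j .$$

**Lemma 2.3.** *Let a family of triples satisfy $D_{ij}>0$ for all $i\ne j$.*

*(i) If the family is finite, some $f\in\mathcal F_n$ with bounded Hessian fits it.*

*(ii) Suppose it is indexed by $\mathbb Z$, all $f_k$ and $f_k^*$ are positive, and*
$$(x_{k+P},f_{k+P},g_{k+P})=(rRx_k,\ r\sigma f_k,\ \sigma Rg_k)$$
*for some $P\geq1$, some orthogonal $R$ and some $\sigma\ge r>1$. Then some $f\in\mathcal F_n$ fits the triples with $k\ge0$.*

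*Proof.* For small $\eta>0$ set
$$a_i(x)=f_i-\tfrac\eta2\|x_i\|^2+(g_i-\eta x_i)^T(x-x_i),\qquad \psi=\sup_i a_i,$$
taking only $i\ge0$ in case (ii). Then $a_j(x_j)-a_i(x_j)=D_{ij}-\frac\eta2\|x_i-x_j\|^2$. We claim that $\psi$ is finite and equals $a_j$ on a ball of fixed radius about each $x_j$. This is clear in case (i).

In case (ii), let $N_k=\|g_k\|\|x_k\|$. Both $f_k$ and $f_k^*$ are comparable to $N_k$, while $\|g_i\|\|x_j\|/(N_i+N_j)\to0$ as $|i-j|\to\infty$. Up to shifts only finitely many other pairs remain, so $D_{ij}\ge c(N_i+N_j)$ for some $c>0$ and all $i\neq j$. For $k\ge0$, both $\|x_k\|$ and $\|g_k\|/\|x_k\|$ are bounded away from zero. Hence, for small $\eta$,
$$a_j(x)-a_i(x)\ge\tfrac c2(N_i+N_j)-2(\|g_i\|+\|g_j\|)\|x-x_j\|.$$
Since $\|x_i\|\to\infty$, the claim follows.

Now convolve $\psi$ with a nonnegative even mollifier of small support and add $\frac\eta2\|x\|^2$. In case (i), $\psi$ is Lipschitz, so the resulting Hessian is bounded. ∎

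## 3. A globally convergent rule with $n+2$ points

Fix one of the two BB methods.

> **Algorithm 1.** At iteration $k\ge1$, inspect the window of at most $n+2$ triples.
>
> 1. If a strongly convex quadratic fits the window, and every step inside it except possibly the first is a BB step, take the BB step.
> 2. Otherwise take $\alpha_k=\min\{\alpha_{k-1},\frac12\alpha_k^{\rm BB2}\}$.

**Theorem 3.1.** *Algorithm 1 extends the chosen BB method and is globally convergent.*

*Proof.* On a quadratic only Step 1 is used. Now take $f\in\mathcal F_n$ and an infinite run.

Suppose first that only Step 1 is used. Let the quadratic $\varphi$ fit the first $n+2$ triples, and assume inductively that it fits all triples up to index $k+n$. Let $\varphi_k$, with Hessian $H$, fit the triples $k,\dots,k+n+1$. The space
$$\operatorname{span}\{s_k,\dots,s_{k+n-1}\}=\operatorname{span}\{g_k,Hg_k,\dots,H^{n-1}g_k\}$$
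is $H$-invariant, so it contains $s_{k+n}$. Thus $x_{k+n+1}$ lies in the affine hull of $x_k,\dots,x_{k+n}$. On this hull the affine map $\nabla(\varphi-\varphi_k)$ vanishes, and hence so does $\varphi-\varphi_k$. Therefore $\varphi$ fits the entire run, and $g_k\to0$ by the convergence of BB on quadratics.

Suppose instead that Step 2 is used at some $k$. Then $\alpha_k<\alpha_k^{\rm BB2}\le\alpha_k^{\rm BB1}$. This is visible in the next window, so Step 2 is used from then on. We apply the energy argument of Malitsky and Mishchenko [10].

Let $x^*$ be the minimizer, $F_k=f_k-f(x^*)$ and $\theta_k=\alpha_k/\alpha_{k-1}\le1$. We have
$$2\|s_k\|^2=-2\alpha_ky_{k-1}^Ts_k-2\alpha_k\theta_kg_k^Ts_{k-1}.$$
Convexity and $2\alpha_k\|y_{k-1}\|\le\|s_{k-1}\|$ give
$$\tfrac32\|s_k\|^2\le\tfrac12\|s_{k-1}\|^2+2\alpha_k\theta_k(F_{k-1}-F_k).$$
Also $\|x_{k+1}-x^*\|^2\le\|x_k-x^*\|^2-2\alpha_kF_k+\|s_k\|^2$. Adding these inequalities shows that
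$$V_k=\|x_k-x^*\|^2+\tfrac12\|s_{k-1}\|^2+2\alpha_{k-1}F_{k-1}$$
satisfies $V_{k+1}\le V_k-2\alpha_k\theta_kF_k$. Hence the iterates are bounded. The Hessian is bounded on their convex hull, so $\alpha_k$ and $\theta_k$ are bounded away from zero. Therefore $F_k\to0$. ∎

## 4. Divergence of the long step with $n+1$ points

**Theorem 4.1.** *For every $n\ge2$ there is an $f\in\mathcal F_n$ with an $(n+1)$-quadratic BB1 run such that $\|x_k\|\to\infty$. Consequently, a globally convergent $m$-point extension of BB1 on $\mathbb R^n$ exists if and only if $m\ge n+2$.*

The second assertion follows from the first, Lemma 2.1 and Theorem 3.1. For the first, we specify $g_k$ and $\alpha_k$ for $k\in\mathbb Z$ and set
$$s_k=-\alpha_kg_k,\qquad x_k=\sum_{j<k}s_j,\qquad f_k=\tfrac12\sum_{j<k}(g_j+g_{j+1})^Ts_j. \tag{4.1}$$
The sums will converge geometrically, and $T_{k,k+1}=0$ by construction. It remains to verify the BB1 relation and the hypotheses of Lemmas 2.2 and 2.3(ii).

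### 4.1. A spiral for $n\ge3$

For small $q>0$ and $r>1$, define
$$c_0=1,\qquad c_1=-\frac{1-q}{r},\qquad c_{j+1}=q^jc_{j-1}+\frac{q(1-q^j)}{r}c_j\quad(1\le j<n). \tag{4.2}$$
At $q=0$ the matrix $G=(c_{|i-j|})_{i,j=0}^n$ is tridiagonal. Its smallest eigenvalue is $1-r_0/r$, where
$$r_0=2\cos\frac{\pi}{n+2},$$
with eigenvector $v_j=\sin\frac{(j+1)\pi}{n+2}$. By the intermediate value theorem, we can choose $r=r(q)\to r_0$ as $q\to0$ so that $G$ is positive semidefinite and singular. Its leading $n\times n$ block remains positive definite.

Thus $G$ is the Gram matrix of unit vectors $e_0,\dots,e_n\in\mathbb R^n$. Since $G$ is Toeplitz, an orthogonal matrix $R$ maps $e_j$ to $e_{j+1}$ for $0\le j<n$. Put
$$e_k=R^ke_0,\qquad \sigma=r/q,\qquad g_k=-\sigma^ke_k,\qquad \alpha_k=q^k.$$
Then (4.1) gives
$$s_k=r^ke_k,\qquad s_k^Ty_k=\frac{(r\sigma)^k}{q},\qquad f_k=(r\sigma)^k\frac{1-2q}{2(r^2-q)}.$$
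In particular $\alpha_{k+1}^{\rm BB1}=q^{k+1}=\alpha_{k+1}$.

*The windows are quadratic.* For $1\le j<n$,
$$s_0^Ty_j=-\sigma^j(\sigma c_{j+1}-c_j),\qquad s_j^Ty_0=-r^j(\sigma c_{j-1}-c_j).$$
These are equal by (4.2). By self-similarity, $S^TY$ is symmetric in every window of $n+1$ points. After symmetric scaling to unit diagonal, its $(i,j)$ entry has modulus at most $2rq^{|i-j|/2}$. It is therefore positive definite for small $q$.

*The data are convex.* Put $c_j=e_0^Te_j$ for $j>n$ as well. As $q\to0$, we have $c_1\to-1/r_0$ and $c_2,\dots,c_n\to0$. Moreover $\sum_jv_je_{k+j}\to0$. Taking inner products with $e_0$ for $k=1,2$ gives $c_{n+1}\to1/r_0$ and $c_{n+2}\to-1$.

The terms $j=n+1$ and $j=n+2$ in the following sum therefore cancel in the limit. Using $|c_j|\le1$ and $r_0<2$, we obtain, uniformly for $1\le l\le\infty$,
$$-f_0-\sum_{j=1}^lr^{-j}c_j\ \ge\ \frac1{2r_0^2}-\frac{r_0^{-n-2}}{r_0-1}-o(1). \tag{4.3}$$
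For $n\ge3$ we have $r_0\ge(1+\sqrt5)/2$, so $r_0^n(r_0-1)>2$ and the right side is positive for small $q$. The left side equals $D_{0,-l}-f_{-l}$ for finite $l$, and $f_0^*$ for $l=\infty$. Finally,
$$D_{-l,0}=f_0+f_{-l}^*-g_{-l}^Tx_0\ge f_0-\frac1{\sigma(r-1)}>0$$
for small $q$. Self-similarity covers all other pairs, and Lemma 2.3(ii) applies.

### 4.2. A four-step pattern for $n=2$

Identify $\mathbb R^2$ with $\mathbb C$. Given $\zeta_k=p_k+\mathrm ib_k$ with $p_k<1$, put
$$g_0=\alpha_0=1,\qquad g_{k+1}=\zeta_kg_k,\qquad \alpha_{k+1}=\alpha_k/(1-p_k).$$
The last formula is the BB1 relation. For the window $k,k+1,k+2$, the matrix $S^TY$ is symmetric if and only if
$$\operatorname{Re}(\zeta_k\zeta_{k+1})=\frac{b_k^2}{1-p_k}. \tag{4.4}$$
It is then positive definite if and only if
$$\Delta_k:=|\zeta_k|^2(1-p_{k+1})-\Big(\frac{b_k^2}{1-p_k}-p_k\Big)^2>0.$$

For small $\epsilon>0$, take $\zeta_{k+4}=\overline{\zeta_k}$ and
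$$\zeta_0=-2-\frac{\mathrm i}{6\epsilon},\quad \zeta_1=-\frac1{270\epsilon^2}+\frac{\mathrm i}{90\epsilon},\quad \zeta_2=U\epsilon^2+\mathrm i\epsilon,\quad \zeta_3=1-W\epsilon^2+\mathrm iV\epsilon .$$
Equation (4.4) holds for $k=0$. For $k=1,2,3$ it reads
$$-\frac U{270}-\frac1{90}=\frac1{30+8100\epsilon^2},\qquad U(1-W\epsilon^2)-V=\frac1{1-U\epsilon^2},\qquad -2(1-W\epsilon^2)-\frac V6=\frac{V^2}W.$$
At $\epsilon=0$, the solution $(U,V,W)=(-12,-13,1014)$ has a nonsingular triangular Jacobian. It therefore persists for small $\epsilon$. Substitution gives
$$\Delta_0\sim\frac{\epsilon^{-4}}{58320},\qquad \Delta_1\sim\frac{\epsilon^{-2}}{24300},\qquad \Delta_2\sim845\epsilon^4,\qquad \Delta_3\to\frac{83}{36}.$$
So the data are 3-quadratic.

Let $\Gamma=\epsilon^{-2}/1620$. Then $g_4=-\Gamma(1+O(\epsilon))$, $\alpha_1=1/3$, $\alpha_2\sim\alpha_3\sim90\epsilon^2$ and $\alpha_4\to15/169$. The data are self-similar with
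$$P=4,\qquad \sigma=|g_4|,\qquad r=\alpha_4\sigma,\qquad Rz=g_4\bar z/|g_4|.$$
The two cancellations needed to evaluate (4.1) are
$$s_1+s_2=-\alpha_1g_1\frac{1+\mathrm ib_1}{1-p_1},\qquad f_3-f_1=-\frac{\alpha_1|g_1|^2}{2}\cdot\frac{1+b_1^2+p_2|\zeta_1|^2}{1-p_1}.$$
They give the following leading terms, with real and imaginary parts taken separately.

| $k$ | $x_k$ | $g_k$ | $f_k$ | $f_k^*$ |
|---|---|---|---|---|
| 1 | $-1+\mathrm iO(\epsilon^3)$ | $-2-\mathrm i/(6\epsilon)$ | $1/2$ | $3/2$ |
| 2 | $-1/3+\mathrm i/(18\epsilon)$ | $15\Gamma+\mathrm i\Gamma/\epsilon$ | $\Gamma/(36\epsilon^2)$ | $\Gamma/(36\epsilon^2)$ |
| 3 | $-7/6+\mathrm iO(\epsilon)$ | $-\Gamma+\mathrm iO(1/\epsilon)$ | $\Gamma/12$ | $13\Gamma/12$ |
| 4 | $-10/9+\mathrm iO(\epsilon)$ | $-\Gamma+\mathrm iO(1/\epsilon)$ | $\Gamma/36$ | $13\Gamma/12$ |

To check that $D_{ij}>0$, put
$$X_k=|\operatorname{Re}x_k|+\epsilon^{-1}|\operatorname{Im}x_k|,\qquad G_k=|\operatorname{Re}g_k|+\epsilon|\operatorname{Im}g_k|.$$
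The involution $R$ changes these weighted norms by bounded factors. Hence $f_k\asymp f_k^*\asymp X_kG_k$ uniformly in $k$, and $|g_i^Tx_j|\le G_iX_j$. It follows that $D_{ij}>0$ whenever $X_j/X_i$ or $G_i/G_j$ is sufficiently small.

For $k=1,2,3,4$, the orders of $(X_k,G_k)$ are $(1,1)$, $(\Gamma,\Gamma)$, $(1,\Gamma)$, $(1,\Gamma)$. Adding 4 to $k$ multiplies both by a factor of order $\Gamma$. Pairs with $|i-j|\le2$ lie on a common strongly convex quadratic. Up to shifts, only five pairs remain:

- For $(i,j)=(4,1)$, we have $g_4^Tx_1\sim\Gamma$, whereas $f_4^*\sim13\Gamma/12$.
- For $(3,-2)$ and $(4,-2)$, we have $|x_{-2}|=O(\epsilon)$, so $g_i^Tx_{-2}=o(\Gamma)$.
- For $(2,5)$, use $x_5=x_4-\alpha_4g_4$. By (4.4), $g_2^Tg_4>0$, so $g_2^Tx_5\le O(\Gamma)=o(f_2^*)$.
- For $(5,2)$, use $x_2=x_3+\alpha_2g_2$. Since $\zeta_2\zeta_3\zeta_4\to-1/6$, we have $g_5^Tg_2<0$, so $g_5^Tx_2\le O(\Gamma)=o(f_2)$.

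Thus Lemma 2.3(ii) applies for small $\epsilon$. This completes the proof of Theorem 4.1. ∎

## 5. Cycles with bounded Hessian for the long and short steps

The step-sizes in Section 4 tend to zero, so those functions have unbounded Hessians. The obstruction does not depend on this feature.

**Theorem 5.1.** *Let $n\ge4$, and fix BB1 or BB2. There is an $f\in\mathcal F_n$ with bounded Hessian on which this method has a nonconstant, periodic, $(n-2)$-quadratic run. Every $(n-2)$-point extension of the method follows this cycle.*

We first construct a run on an ill-conditioned quadratic that nearly returns to a mirror image of its starting point. We then join it to its own mirror image and repair the seam.

Throughout this section,
$$m=n-2,\quad d=n-1,\quad \ell=\tbinom{d+1}2,\quad \mathcal I=\{m+1,\dots,m+\ell\},\quad K=2m+\ell+1.$$
Let $\beta=0$ for BB1 and $\beta=1$ for BB2. As in [11, Section 3], on a quadratic with Hessian $H$ the variables $w_k=H^{\beta/2}g_k$ and $h_k=1/\alpha_k$ evolve under
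$$\Phi_H(w,h)=\big((I-H/h)w,\ \rho_H(w)\big),\qquad \rho_H(w)=\frac{w^THw}{w^Tw}.$$
Suppose only two components are present, with eigenvalues $a=1-\delta$ and $b=1+\delta$. Then $M_k=\log|w_{k,2}/w_{k,1}|$ obeys the classical relations [1, 3]
$$h_k=1+\delta\tanh M_{k-1},\qquad M_{k+1}=M_k-2M_{k-1}. \tag{5.1}$$
The characteristic roots are $\sqrt2e^{\pm\mathrm i\theta}$. The angle $\theta$ is an irrational multiple of $\pi$, because $2\cos2\theta=-3/2$ is not an algebraic integer.

### 5.1. A reference orbit

**Lemma 5.1.** *For arbitrarily small $\delta>0$ there are a matrix $A=\operatorname{diag}(\lambda_1,\dots,\lambda_d)$, an index $J>K+1$ and an orbit $(w_k^\circ,h_k^\circ)$ of $\Phi_A$ with the following properties. The $\lambda_i$ are distinct, $\lambda_1=a$, $\lambda_2=b$, and the others lie in $(a,b)$. Moreover:*

*(R1) $h_0^\circ=\rho_A(A^{-1}w_0^\circ)$, and no component of $w_k^\circ$ vanishes for $k\le K+1$.*

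*(R2) Exactly the first two components of $w_J^\circ$ are nonzero, $h_J^\circ\ne1$, and $\Phi_A^J$ is a local diffeomorphism at $(w_0^\circ,h_0^\circ)$.*

*(R3) With $w_{k,0}^\circ:=1$, the $\ell$ vectors $\big(1/(w_{k,i}^\circ w_{k,j}^\circ)\big)_{k\in\mathcal I}$, $0\le i<j\le d$, are linearly independent.*

*Proof.* Choose a solution $(M_k)_{k\in\mathbb Z}$ of the recurrence in (5.1) whose absolute values are distinct and nonzero. This excludes only countably many lines of initial data. Put $\xi_1=-1$, $\xi_2=1$ and $\xi_i=\tanh M_i$ for $3\le i\le d$. After multiplying $M$ by a large constant, the numbers $-\log|\xi_i|$, $i\ge3$, have different orders of magnitude. The products $\xi_i\xi_j$, $1\le i<j\le d$, are then distinct.

Take a large $k_0$ with $M_{-k_0}>M_{-k_0-1}$, and define $\delta$ by $\log(b/a)=M_{-k_0}-M_{-k_0-1}$. Thus $\delta\to0$ as $k_0\to\infty$. Start from
$$w_0=(1,e^{M_{-k_0}},\eta,\dots,\eta),\qquad h_0=\rho_A(A^{-1}w_0).$$
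For $\eta=0$ we have $h_k=1+\delta\tanh M_{k-k_0-1}$, whatever $\lambda_3,\dots,\lambda_d$ may be. For small $\eta>0$, the implicit function theorem therefore solves
$$\lambda_i=h_{k_0+i+1}\qquad(3\le i\le d),$$
with $\lambda_i$ near $1+\delta\xi_i$. These steps annihilate components $3,\dots,d$. With $J=k_0+d+2$, the numbers $h_0,\dots,h_J$ remain distinct and different from 1.

The Jacobian determinant of the $k$th step is a nonzero multiple of
$$\sum_i\lambda_i(\lambda_i-h_{k+1})w_{k,i}^2\prod_{j\ne i}(\lambda_j-h_k).$$
If $h_k$ is an eigenvalue, exactly one term is nonzero. Otherwise divide by $\prod_j(\lambda_j-h_k)$. The terms $i=1,2$ become positive, and the others are $O(\eta^2)$. This proves (R1) and (R2).

For (R3), put $\lambda_0=0$. After scaling rows and columns, the relevant matrix has entries
$$\prod_{l<k}\frac{\delta^2}{(h_l-\lambda_i)(h_l-\lambda_j)}.$$
Take $\eta=0$ and let $k_0\to\infty$. The entries are $(\xi_i\xi_j)^{-k}+o(1)$ for $i\ge1$, and $\delta^k((-\xi_j)^{-k}+o(1))$ for $i=0$. Expand the determinant along the $d$ columns with $i=0$. The dominant term uses the first $d$ rows, and its limiting coefficient is a nonzero multiple of a product of two nonzero Vandermonde determinants. Thus (R3) holds for large $k_0$ and then small $\eta$. ∎

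Fix this orbit, with $\delta<1/4$ small enough for Lemma 5.3 below. Any step with $h\in[a-o(1),b]$ decreases the modulus of every nonzero component.

### 5.2. A run that nearly returns

**Lemma 5.2.** *There are a diagonal sign matrix $\Sigma\ne I$ and a sequence $\mu\to0^+$ with the following property. For each $\mu$ there are an orbit $((\omega_k,w_k),h_k)$ of $\Phi_{\operatorname{diag}(\mu,A)}$ and an index $N$, with $N\to\infty$, such that*
$$(w_0,h_0)\to(w_0^\circ,h_0^\circ),\qquad (w_N,h_N)\to(\Sigma w_0^\circ,h_0^\circ),\qquad 0<\omega_0=o(\mu),$$
$$\min_{k\le N-3}h_k\ge a-o(1),\qquad \sum_{k\le N-2}\frac{\mu}{h_k}\to0,\qquad \frac{\mu}{h_{N-1}}\to1.$$

*Proof.* **Step 1: parameters.** Let $\hat M$ solve the recurrence in (5.1) with $\hat M_0=1$ and $\hat M_1=18$. By induction the numbers $2^j\hat M_{-j}$, $j\ge0$, are odd integers. They begin
$$1,\ -17,\ -19,\ 15,\ 53,\ 23,\ -83.$$
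The form $M_{k+1}^2-M_{k+1}M_k+2M_k^2$ doubles at each step and is at least $\frac74M_k^2$. Hence $\hat M_{-j}^2\le176\cdot2^{-j}$. Using this bound for $j\ge7$ gives
$$E:=5+2\sum_{j\ge1}\max(\hat M_{-j},0)\in(15,25). \tag{5.2}$$

Constants $c$, $C_0>0$ and $C_3,\dots,C_d\neq0$ will be chosen in Step 4. Let $\bar M$ solve the recurrence with
$$\bar M_\tau=L,\qquad \bar M_{\tau+1}=18L+c.$$
The state $(w_J^\circ,h_J^\circ)$ corresponds through (5.1) to a nonzero pair $(M_{J-1}^\circ,M_J^\circ)$. Since $\theta/\pi$ is irrational, there is a sequence $\tau\to\infty$, $L\asymp2^{\tau/2}$, along which $(\bar M_{J-1},\bar M_J)$ tends to this pair. Changing $L$ by at most 1 preserves the limit.

Put $\bar h_k=1+\delta\tanh\bar M_{k-1}$. For $0\le k\le\tau$, $\bar M_k$ is affine in $L$ with slope of modulus at least $2^{-\tau}$. By avoiding a set of $L$ of measure $O(\tau2^{-\tau})$, we arrange that
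$$|\bar h_k-\lambda_i|\ge4^{-\tau}\qquad(J\le k\le\tau,\ i\ge3). \tag{5.3}$$

**Step 2: a model orbit.** For $J\le k\le\tau$, let $\bar w_{k+1}=(I-A/\bar h_k)\bar w_k$. Choose the first two components of $\bar w_J$ to have log-ratio $\bar M_J$ and to converge to those of $w_J^\circ$. Since $b-\bar h_k\asymp e^{-2\max(\bar M_{k-1},0)}$,
$$\log|\bar w_{\tau+1,2}|=-(E-5)L+O(\tau).$$
Define
$$\omega_0=e^{-5L}|\bar w_{\tau+1,2}|,\qquad \mu=C_0e^L\omega_0,\qquad \bar w_{\tau+1,i}=C_ie^{-13L}\omega_0\quad(i\ge3).$$
By (5.2),
$$\mu e^{14L}\to0,\qquad \mu e^{26L}\to\infty. \tag{5.4}$$
For $J\le k\le\tau$, (5.3) bounds the components $i\ge3$ by $e^{-13L+O(\tau^2)}\omega_0$. The first two components decrease in modulus, so over the same range both have modulus at least $e^{4L}\omega_0$.

**Step 3: the true orbit.** By (R2) and the implicit function theorem, with parameters $(\mu,\omega_0)$, there are initial data $(w_0,h_0)\to(w_0^\circ,h_0^\circ)$ for which $(w_J,h_J)=(\bar w_J,\bar h_J)$.

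Let $\varepsilon_k$ be the largest relative difference between the true and model values of $w_{k,1}$, $w_{k,2}$, $h_k-a$ and $b-h_k$. The remaining components, including $\omega_k$, affect $h_{k+1}-a$ and $b-h_{k+1}$ by a relative amount $O(e^{-8L})$. Inductively, for $J\le k\le\tau$,
$$\varepsilon_J=0,\qquad \varepsilon_{k+1}\le C(\varepsilon_k+e^{-8L}).$$
As $\tau=O(\log L)$, this gives $\varepsilon_{k+1}\le e^{-7L}$. By (5.3), the components $i\ge3$ have relative error $O(\tau4^\tau e^{-7L})$, which closes the induction.

**Step 4: the last five steps.** Starting at $\tau+1$ and applying $\Phi$ with (5.4) gives the table below. Each entry is correct up to a factor tending to a nonzero constant, and $\omega_k\sim\omega_0$ in every row.

| $k$ | $w_{k,2}/\omega_0$ | $w_{k,i}/\omega_0$, $i\ne2$ | inverse step |
|---|---|---|---|
| $\tau+1$ | $e^{5L}$ | $e^{-13L}$ | $b-h_k\asymp e^{-2L}$ |
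| $\tau+2$ | $e^{3L}$ | $e^{-13L}$ | $b-h_k\asymp e^{-10L}$ |
| $\tau+3$ | $e^{-7L}$ | $e^{-13L}$ | $b-h_k\asymp e^{-6L}$ |
| $\tau+4$ | $e^{-13L}$ | $e^{-13L}$ | $h_k\asymp e^{-14L}$ |
| $\tau+5$ | $e^{L}$ | $e^{L}$ | $h_k=\mu+O(e^{-26L})$ |

Put $N=\tau+6$. Then $w_N=-\mu^{-1}Aw_{N-1}+o(1)$, and
$$|w_{N,1}|\to\frac{\kappa_1e^{-c}}{C_0},\qquad |w_{N,2}|\to\frac{\kappa_2}{C_0},\qquad w_{N,i}\to\frac{\kappa_iC_i}{C_0}\quad(i\ge3),$$
where the $\kappa_i>0$ depend only on $A$. Choose $C_0$, $c$ and $C_i$ so that these limits are $|w_{0,1}^\circ|$, $|w_{0,2}^\circ|$ and $-w_{0,i}^\circ$. Along a subsequence, $w_N\to\Sigma w_0^\circ$ with $\Sigma\ne I$.

Since $\omega_{N-1}=o(\|w_{N-1}\|)$, property (R1) gives $h_N\to\rho_A(A^{-1}w_0^\circ)=h_0^\circ$. The other assertions follow from Step 3, the table and (5.4). ∎

### 5.3. Repairing the seam

Regard $x_k=(u_k,z_k)\in\mathbb R\times\mathbb R^d$, $f_k$ and $\alpha_k$ as variables, and define $g_k=(x_k-x_{k+1})/\alpha_k$. We need the equations
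$$T_{ij}=0\quad(0<j-i<m),\qquad B_i=0, \tag{5.5}$$
where $B_i=\alpha_{i+1}s_i^Ty_i-s_i^Ts_i$ for BB1 and $B_i=\alpha_{i+1}y_i^Ty_i-s_i^Ty_i$ for BB2.

Call $[i,j+1]$ the range of $T_{ij}$, and $[i,i+2]$ the range of $B_i$. Let $\mathcal E$ consist of the equations whose range meets $\mathcal I$. They involve only indices in $[1,K-1]$, and they hold at the reference data
$$u_k=0,\qquad z_k^\circ=A^{-1-\beta/2}w_k^\circ,\qquad f_k=\tfrac12(z_k^\circ)^TAz_k^\circ,\qquad \alpha_k=1/h_k^\circ.$$

**Lemma 5.3.** *If $\delta$ is small, the derivative of $\mathcal E$ at the reference data with respect to $z_k$ $(k\in\mathcal I)$ and $f_k$ $(k\in\mathcal I\cup\{m\})$ is surjective.*

*Proof.* Suppose a combination $\sum t_{ij}T_{ij}+\sum\nu_iB_i$ of these equations has zero derivative. Its part depending on $x$ is $\sum C_{ij}x_i^Tx_j$, where $C$ is symmetric, has zero row sums, and vanishes for $|i-j|>m$. With $\hat z_k=(1,z_k^\circ)$, we obtain
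$$\sum_jC_{kj}\hat z_j=0\qquad(k\in\mathcal I).$$
Consequently the skew-symmetric matrix
$$\Omega=\sum_{i<k\le j}C_{ij}(\hat z_i\hat z_j^T-\hat z_j\hat z_i^T) \tag{5.6}$$
is the same for all $m+1\le k\le m+\ell+1$.

*First, $\Omega=0$.* Let $\Lambda=\operatorname{diag}(0,A)$, with characteristic polynomial $\chi$ and $\lambda_0=0$. Then $\hat z_{k+1}=(I-\alpha_k\Lambda)\hat z_k$. Define $\psi_{k,i}=1/(\chi'(\lambda_i)\hat z_{k,i})$ for $0\le i\le d$.

Every polynomial $p$ of degree at most $d-1=m$ satisfies $\sum_ip(\lambda_i)/\chi'(\lambda_i)=0$. Hence both $\psi_k$ and $\Lambda\psi_k$ are orthogonal to $\hat z_k,\dots,\hat z_{k+m-1}$. By (5.6),
$$0=\psi_k^T\Omega\Lambda\psi_k=\sum_{0\le i<j\le d}\Omega_{ij}(\lambda_j-\lambda_i)\psi_{k,i}\psi_{k,j}\qquad(k\in\mathcal I).$$
Property (R3) gives $\Omega=0$.

*Next, $C_{ij}=0$ whenever $i<j$ and $[i,j]$ meets $\mathcal I$.* Otherwise some sum (5.6) contains a nonzero coefficient. Choose one in that sum with $j-i$ maximal, and project onto the orthogonal complement of $\hat z_{i+1},\dots,\hat z_{j-1}$. Every other nonzero term has an index strictly between $i$ and $j$, so it disappears. The chosen term survives, because $\hat z_i,\dots,\hat z_j$ are independent by (R1) and the Vandermonde determinant. This contradicts $\Omega=0$.

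*Finally, all multipliers vanish.* If $j-i\ge2$, the monomial $x_i^Tx_{j+1}$ occurs in $T_{ij}$, and otherwise only in equations of longer range. Downward induction on $j-i$ gives $t_{ij}=0$. The derivatives in $f_k$ now show that all $t_{i,i+1}$ have a common value $t$.

Up to coefficient errors $O(\delta)$, the quadratic parts of $T_{i,i+1}$ and $B_i$ are
$$\tfrac12(\|g_i\|^2+g_i^Tg_{i+1})\qquad\text{and}\qquad \beta\|g_{i+1}\|^2-g_i^Tg_{i+1}.$$
Since $C_{i,i+2}=0$, all terms $g_i^Tg_{i+1}$ cancel, so $\nu_i=(\frac12+O(\delta))t$. For $i\in\mathcal I$, the equation $C_{i,i+1}=0$ then says that the coefficient of $\|g_i\|^2$ vanishes. That coefficient is $(\frac{1+\beta}2+O(\delta))t$. Thus $t=0$ and all $\nu_i=0$. ∎

### 5.4. Proof of Theorem 5.1

Take the orbits of Lemma 5.2. With $H=\operatorname{diag}(\mu,A)$, the points
$$x_k=(u_k,z_k)=H^{-1-\beta/2}(\omega_k,w_k)$$
form a run of the chosen BB method on $\varphi(x)=\frac12x^THx$. By that lemma,
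$$\mu u_0\to0,\quad \mu u_0^2\to0,\quad u_k\sim u_0\ \ (k<N),\quad u_k=o(u_0)\ \ (N\le k\le N+K), \tag{5.7}$$
uniformly in $k$. Define the isometric involution
$$\mathcal R(u,z)=(u_{m+1}+u_{N+m+1}-u,\ \Sigma z).$$
Set $(\tilde x_k,\tilde f_k,\tilde\alpha_k)=(x_k,\varphi(x_k),1/h_k)$ for $m+1\le k\le N+m$. Extend these data by $\tilde x_{k+N}=\mathcal R\tilde x_k$, with $\tilde f_k$ and $\tilde\alpha_k$ of period $N$.

*The equations.* For $0\le k\le K$ the data converge to the reference data, apart from a common translation in $u$ that does not affect (5.5). By Lemma 5.3 and the implicit function theorem, corrections of size $o(1)$ to the variables listed there make $\mathcal E$ hold exactly. Repeat the corrections using $\mathcal R$. Every other equation in (5.5) involves only unaltered data of $\varphi$ or of $\varphi\circ\mathcal R$, and so it holds as well. We obtain a sequence of period $2N$ satisfying the BB relation.

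*The windows.* A window of $m$ triples either belongs to $\varphi$ or $\varphi\circ\mathcal R$, or lies within $[1,K-1]$ modulo $N$. In the latter case $S^TY$ is symmetric by (5.5). It tends to the positive definite matrix $(S^\circ)^TAS^\circ$, where $S^\circ$ consists of $m-1$ independent reference steps. By Lemma 2.2, the sequence is $m$-quadratic.

*Convexity.* Call an index *outer* if its residue modulo $N$ lies in $[0,K]$, and *inner* otherwise. By (5.7), the inner triples are data of the strongly convex function $\max(\varphi,\varphi\circ\mathcal R)$, at points where only one branch is active. Hence $D_{ij}>0$ for distinct inner triples.

The outer $z$-components tend to $z_k^\circ$ and $\Sigma z_k^\circ$, $0\le k\le K$. These limits are distinct, because $\|z_k^\circ\|$ strictly decreases and $\Sigma z_k^\circ\ne z_k^\circ$. The inner $z$-components have norm at most $\|z_{K+1}^\circ\|+o(1)$, because $\|z_k\|$ decreases until $k=N-2$ and $z_{N-1}\to0$.

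Therefore $\|\tilde z_i-\tilde z_j\|$ is bounded away from zero when $i\not\equiv j\pmod{2N}$ and at least one index is outer. For such pairs,
$$D_{ij}=\tfrac12(\tilde z_i-\tilde z_j)^TA(\tilde z_i-\tilde z_j)+O(\mu u_0^2)+o(1)>0.$$

For small $\mu$, Lemma 2.3(i) now supplies the function $f$. Lemma 2.1 gives the last assertion of the theorem. ∎

## 6. Concluding remarks

The failure of the pure KGD iteration observed in [11] is shared by every formula with a fixed window that agrees with BB on quadratics, once the dimension is large enough. For the long step the required window is exactly $n+2$ points. A safeguard with a shorter window must sometimes alter BB on a quadratic, or else use further information, such as trial evaluations or a record of older iterates.

The examples also limit tests for Kahan's Regime 1 that measure how quadratic the recent data look. A run can fit a strongly convex quadratic exactly on every $n+1$ consecutive iterates and still escape to infinity.

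We have not determined the exact threshold for the short step, or for either step when the Hessian is required to be bounded. For $n\ge4$, each of these thresholds lies in $\{n-1,n,n+1,n+2\}$. We also leave open whether two points suffice when $n=1$.
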